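# Higher order compression of Markov decision processes with finitely many decision states

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous time Markov decision processes (MDPs) on a countable state space in which only $k$ states offer a choice, each among finitely many decisions. Known compression methods keep the average reward, which is the first term of the Laurent expansion of the discounted reward. We show how to keep the first $r$ terms for all deterministic stationary policies at once, under a moment condition of order $r$ on the excursions from the decision states.

If the decision states communicate under every policy, an MDP with $rk$ states and a randomized initial state suffices, and $rk$ is the exact worst case minimum. For an arbitrary chain structure, $(r+1)k$ states suffice after an explicit change of the discount rate. Both compressions preserve the $n$-discount optimal policies for $n\le r-2$. Without the change of the discount rate, the required size is unbounded already for unichain MDPs with $k=3$ and $r=4$.

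**Keywords:** Markov decision process, state space reduction, bias optimality, sensitive discount optimality, minimal representation.

## 1 Introduction

Markov decision processes are a standard model for the control of queueing and communication systems. Their state spaces are often huge or infinite, although the controller may act in only a few states, for instance those in which a server is idle. It is then desirable to replace the model by a small MDP in which the policies perform as they did before.

For the average reward this problem is well understood. Schweitzer's data transformation [14] turns a semi-Markov decision process into an MDP with the same gains. Time aggregation [5] eliminates uncontrolled states, and Arruda and Fragoso [2] use it to obtain an ordinary MDP on the controlled states. Leizarowitz and Shwartz [11] reproduce the average cost of a countable MDP with two states for each retained state. Our starting point is the theorem of Mészáros and Telek [12, Theorem 2]: an irreducible MDP with $k$ decision states can be compressed to $k$ states without changing the gain of any policy.

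The gain ignores everything that is earned during a finite time. Finer criteria, such as bias, $n$-discount and Blackwell optimality [4, 15], use the further coefficients of the Laurent expansion of the discounted reward, and they separate policies even in simple queues [8]. Denardo [6] obtains these coefficients for Markov renewal programs from the moments of the transition times, but this does not give a small MDP. One could match those moments by phase type distributions [9]. By the Aldous–Shepp inequality [1], however, the number of phases needed to match just two moments is unbounded. We know of no earlier compression that keeps the higher coefficients and whose size depends only on $k$ and on the number of coefficients.

In this work we give such a compression and determine its optimal size. We assume finite decision sets and a moment condition of order $r$, and we consider deterministic stationary policies.

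- If the decision states communicate under every policy, then $rk$ states and suitable initial distributions reproduce the first $r$ coefficients of every policy (Theorem 2). The case $r=1$ gives the conclusion of [12]. The case $r=2$ reproduces the expected reward in $[0,t]$ with error $o(1)$ instead of $o(t)$.
- With no assumption on the chain structure, $(r+1)k$ states suffice after a policy independent change of the discount rate (Theorem 3).
- For every $k$ and $r$, some irreducible MDP needs $rk$ states in either sense (Theorem 4).
- Theorem 2 fails, for any bound depending only on $k$ and $r$, if the initial state may not be randomized or if the MDP is only assumed to be unichain (Theorem 5).

Section 2 gives an example and Section 3 fixes the notation. The parameters of the compression are derived in Section 4. Section 5 contains the two constructions and Section 6 the lower bounds. Section 7 computes the parameters for quasi birth-death (QBD) processes, and Section 8 concludes.

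## 2 A motivating example

Consider a queue that, while it is busy, has arrival rate 1 and service rate 2. Reward is earned at rate 1 while the queue is empty, and only the empty state offers a choice. Under decision $a_1$ a single customer arrives at rate 1. Under $a_2$ a pair of customers arrives at rate $1/2$.

The Laplace transform $f$ of a busy period started by one customer satisfies $(3+\beta)f=2+f^2$, so $f=1-\beta+2\beta^2+O(\beta^3)$. The discounted rewards from the empty state are

$$
V^{a_1}=\frac1{\beta+1-f}=\frac1{2\beta}+\frac12+O(\beta),\qquad
V^{a_2}=\frac1{\beta+(1-f^2)/2}=\frac1{2\beta}+\frac58+O(\beta).
$$

Decision $a_2$ is better, but a one-state model records only the common gain $1/2$.

One further state is enough to record the difference. Let it earn nothing and return to the empty state at rate $1/2$. Let $a_1$ earn reward at rate 1 and lead to the new state at rate $1/2$, and let the corresponding rates of $a_2$ be $4/3$ and $5/6$. This model has both expansions displayed above.

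## 3 Theoretical background

### 3.1 Markov decision processes

The countable state space is partitioned as $S=S_U\cup S_D$, with $|S_U|=k\ge1$. Each $i\in S_U$ has a finite nonempty set of decisions. A state-decision pair $e=(i,a)$ determines a reward rate $c_e$ and a row $(Q_{eU},Q_{eD})$ of the generator. The rows $(Q_{DU},Q_D)$ and the reward rates $c_D$ of the states in $S_D$ do not depend on decisions. Rewards may be unbounded and of either sign.

A *policy* $\pi$ selects one decision in each state of $S_U$. We assume that the resulting Markov chain $X(t)$ has finite rates and is conservative and non-explosive. For a quantity indexed by $e$, the subscript $\pi$ denotes the vector or matrix whose $i$th row belongs to $e=(i,\pi(i))$. We write $\mathbf 1$ for a column vector of ones and $\delta_i$ for the $i$th unit row vector.

Let $T$ be the hitting time of $S_U$. For an integer $r\ge1$, our moment condition is

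$$
\sum_{y\in S_D}(Q_{eD})_y\,\mathrm E_y\int_0^T(1+t)^{r-1}\bigl(1+|c_{X(t)}|\bigr)\,dt<\infty\quad\text{for every }e. \tag{$M_r$}
$$

For $r=1$ it says that the length and the absolute reward of an excursion have finite means.

The value of $\pi$ at discount rate $\beta>0$ is the vector with entries

$$
V_i^\pi(\beta)=\mathrm E_i^\pi\int_0^\infty e^{-\beta t}c_{X(t)}\,dt,\qquad i\in S_U.
$$

In an expansion $V^\pi=v_{-1}/\beta+v_0+v_1\beta+\cdots$ as $\beta\downarrow0$, the coefficient $v_{-1}$ is the *gain* and $v_0$ is the *bias*. For $n\ge-1$, a policy $\pi$ is *$n$-discount optimal* if

$$
\liminf_{\beta\downarrow0}\beta^{-n}\bigl(V_i^\pi(\beta)-V_i^\sigma(\beta)\bigr)\ge0\quad\text{for all policies }\sigma\text{ and all }i\in S_U.
$$

The cases $n=-1$ and $n=0$ are gain and bias optimality. A policy is *Blackwell optimal* if all these differences are nonnegative for all small $\beta$. Initial states in $S_D$ add no condition, because a difference of values there is a nonnegative combination, with total weight at most one, of the differences on $S_U$.

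### 3.2 Reductions

**Definition 1.** A *reduction* of the MDP is a finite MDP whose state space contains $S_U$, which has the same decision sets on $S_U$ and offers no choice elsewhere. Its rates and rewards are arbitrary. Let $V'^\pi$ be its value vector over all of its states. The reduction has *order $r$* if there is a stochastic matrix $\Lambda$, independent of $\pi$ and $\beta$, such that

$$
V^\pi(\beta)=\Lambda V'^\pi(\beta)+o(\beta^{r-2})\quad\text{for every policy }\pi. \tag{1}
$$

Thus a start in $i$ is represented by the initial distribution $\Lambda_i$, the $i$th row of $\Lambda$, and the coefficients $v_{-1},\dots,v_{r-2}$ are kept. Such stochastic links between chains are familiar from [7]. The compression of [12] is a reduction of order 1 with $k$ states.

## 4 Parameters of the compression

Let $P_D(t)$ be the transition function of the chain killed on leaving $S_D$. Put $Z(\beta)=\int_0^\infty e^{-\beta t}P_D(t)\,dt$ and $Z=Z(0)$. For $e=(i,a)$ define a row vector and two scalars by

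$$
\begin{aligned}
H_e(\beta)&=\beta\delta_i-Q_{eU}-Q_{eD}Z(\beta)Q_{DU},\\
b_e(\beta)&=c_e+Q_{eD}Z(\beta)c_D,\qquad \tau_e(\beta)=1+Q_{eD}Z(\beta)\mathbf 1.
\end{aligned}
$$

The matrix $-H_\pi(0)$ is the generator of the chain censored to $S_U$. The next theorem collects standard facts of Markov renewal programming (compare [6]) in the form that we need.

**Theorem 1.** *Under $(M_r)$ the values are finite, and*

$$
H_\pi V^\pi=b_\pi,\qquad H_e\mathbf 1=\beta\tau_e,\qquad \|H_\pi(\beta)^{-1}\|_\infty\le1/\beta. \tag{2}
$$

*Moreover,*

$$
\begin{aligned}
H_e(\beta)&=\beta\delta_i-Q_{eU}-\sum_{n=0}^{r}(-\beta)^nQ_{eD}Z^{n+1}Q_{DU}+o(\beta^r),\\
b_e(\beta)&=c_e+\sum_{n=0}^{r-1}(-\beta)^nQ_{eD}Z^{n+1}c_D+o(\beta^{r-1}),
\end{aligned} \tag{3}
$$

*and $\tau_e$ has the expansion of $b_e$ with all rewards equal to 1.*

*Proof.* We have $(Z(\beta)Q_{DU})_{yj}=\mathrm E_y[e^{-\beta T};X(T)=j]$ and $\beta(Z(\beta)\mathbf 1)_y=1-\mathrm E_ye^{-\beta T}$. Since the rows of the generator sum to zero, $H_e\mathbf 1=\beta\tau_e$.

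Let $\Theta$ be the diagonal matrix of the exit rates of the states in $S_U$ under $\pi$. The discounted transition matrix between successive visits to $S_U$ is $P=I-(\beta I+\Theta)^{-1}H_\pi$. It is nonnegative with row sums below 1. Summing over the visits gives

$$
V^\pi=\sum_{n\ge0}P^n(\beta I+\Theta)^{-1}b_\pi=H_\pi^{-1}b_\pi,
$$

and the same computation with $|c|$ proves absolute convergence. The norm bound follows from $H_\pi^{-1}\ge0$ and $H_\pi\mathbf 1\ge\beta\mathbf 1$.

Finally, $Z^{n+1}=\int_0^\infty (t^n/n!)P_D(t)\,dt$. Condition $(M_r)$ implies $\sum_y(Q_{eD})_y\mathrm E_yT^r<\infty$ and bounds the required moments of the reward. So (3) follows by expanding $e^{-\beta t}$ and using dominated convergence. □

The constructions below use the original MDP only through the finitely many coefficients in (3). They do not require solving it.

## 5 Compression of partitioned MDPs

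Both reductions have states $(j,s)$ with $j\in S_U$ and $s\ge0$, where $(j,0)=j$. We first build them on a rescaled time axis, with discount rate $x=\beta/\lambda$ for a small constant $\lambda>0$. At the end all transition rates are multiplied by $\lambda$, which turns a value $\tilde V(x)$ into $V'(\beta)=\tilde V(x)/\lambda$.

From $(j,s)$ the process will enter $S_U$ at $j$. Let $z_s(x)$ be the Laplace transform of the time this takes, and let $\rho_{js}(x)$ be the expected discounted reward collected meanwhile. In particular, $z_0=1$ and $\rho_{j0}=0$. Suppose that $e=(i,a)$ has reward rate $\tilde c_e$ and generator entries $q_{e,js}$, including the diagonal entry $q_{e,i0}$. Let $q_e$ be the row vector with entries $q_{ej}=\sum_sq_{e,js}z_s$. Then the value $\tilde V$ on $S_U$ of any policy that uses $e$ satisfies

$$
(x\delta_i-q_e)\tilde V=\tilde c_e+\sum_{j,s}q_{e,js}\rho_{js}. \tag{4}
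$$

We compute with truncated expansions in the rings $\mathcal R_n=\mathbb R[x]/(x^n)$ and write $\equiv$ for equality there. An element is invertible when its constant term is nonzero. Limits are taken coefficientwise.

### 5.1 Communicating decision states

**Theorem 2.** *Assume $(M_r)$, and assume that the states of $S_U$ communicate under every policy. Then the MDP has a reduction of order $r$ with $rk$ states. The reduction is irreducible under every policy, and all entries of $\Lambda$ are positive.*

**Remark.** The proof does not imitate the excursions. It transforms the equations (2) until they take the form (4). Each equation is multiplied by its own factor, as in Schweitzer's transformation [14], but here the factor is a truncated power series rather than a constant. In addition, the common part of the values and their differences are rescaled separately. This has the effect of adding slow excursions to every decision. The higher moments of the true excursions then appear as small corrections to positive rates.

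*Proof.* Let $\nu=(1/k,\dots,1/k)$ and $J=I-\mathbf 1\nu$. We work in $\mathcal R_r$, and $\hat f$ denotes the class of $f(\lambda x)$.

*Step 1: the original equations.* Put $B_e=H_e/\tau_e-\beta\nu$ and $d_e=b_e/\tau_e$, so that $B_e\mathbf 1=0$. For a policy $\pi$, let $g=\beta\nu V^\pi$ and $h=JV^\pi$. Then $\beta V^\pi=g\mathbf 1+\beta h$, and (2) becomes

$$
g\mathbf 1+B_\pi h=d_\pi,\qquad \nu h=0. \tag{5}
$$

This system is nonsingular at $\beta=0$. Indeed, $-B_\pi(0)$ is an irreducible generator. Multiplying the homogeneous system by its stationary vector gives $g=0$, so $h$ is constant, and then $h=0$. Hence $g$ and $h$ have expansions with remainder $o(\beta^{r-1})$, and $(\hat g,\hat h)$ is the unique solution over $\mathcal R_r$ of (5) with coefficients $\hat B_\pi,\hat d_\pi$.

*Step 2: removing zero rates.* We construct a matrix $W$ with constant row sums such that

$$
(B_e(0)W)_j<0\quad\text{for all }e=(i,a)\text{ and }j\ne i. \tag{6}
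$$

For $k=1$ take $W=1$. Otherwise write $\mu_e=-B_e(0)$ and fix $j$. The states of $S_U$ can be listed as $j=i_0,i_1,\dots,i_{k-1}$ so that, for $p\ge1$, every decision in $i_p$ has a positive $\mu$-rate to an earlier state. If a partial list could not be extended, every unlisted state would have a decision with no rate into the list, and some policy would have a closed proper subset of $S_U$.

Set $Y_{i_p,j}=\varepsilon^p$ with $0<\varepsilon<1$. Let $\mu_{\min}$ be the smallest positive rate and $\mu_{\max}$ the largest exit rate in the rows $\mu_e$. For $e=(i_p,a)$ with $p\ge1$,

$$
(\mu_eY)_j\ge\mu_{\min}\varepsilon^{p-1}-\mu_{\max}\varepsilon^p>0
$$

if $\varepsilon$ is small. Define every column of $Y$ in this way, and obtain $W$ by adding to $Y$ the nonnegative diagonal matrix that makes all row sums equal to $k$. The addition cannot decrease $(\mu_eY)_j$ for $j\ne i$, so (6) holds.

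*Step 3: the reduced MDP.* Take the states $(j,s)$ with $0\le s<r$. For $s\ge1$, the state $(j,s)$ earns nothing and moves to $(j,s-1)$ at rate 1. Thus $\rho_{js}=0$ and $z_s=z^s$, where $z=1/(1+x)$.

Since $z^s=z^{r-1}(1+x)^{r-1-s}$, the elements $1,z,\dots,z^{r-1}$ form a basis of $\mathcal R_r$. Write $[f]_s$ for the coordinate of $f$ at $z^s$. With positive constants $\omega,K,\gamma$ to be chosen, define

$$
\bar u=1+\omega k\sum_{s=1}^{r-1}(z+\dots+z^s),\qquad
u_e\equiv\frac{\gamma_e\,\bar u}{\gamma+\hat d_e},
$$

$$
q_e\equiv x\delta_i-u_e\bigl(x\nu+K\bar u^{-1}\hat B_eW\bigr). \tag{7}
$$

The real number $\gamma_e$ is determined by $[u_e]_0=1$. We represent $u_e$ and the entries of $q_e$ by polynomials in $z$ of degree less than $r$. The pair $e$ receives the reward rate $\gamma_e$ and the generator entries $q_{e,js}=[q_{ej}]_s$.

We check that these entries form a generator row. Let $\gamma\to\infty$ and $\lambda\to0$. Then $\hat B_e\to B_e(0)$ and $\gamma\bar u/(\gamma+\hat d_e)\to\bar u$. As $[\bar u]_0=1$, the number $\gamma_e$ is eventually well defined, and $u_e\to\bar u$. Using $x(z+\dots+z^s)=1-z^s$, we obtain

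$$
q_{ej}\longrightarrow\Bigl(\delta_{ij}-\frac1k\Bigr)x+\omega\sum_{s=1}^{r-1}(z^s-1)-K(B_e(0)W)_j.
$$

First choose $\omega>\max_s|[x]_s|$. This makes all coordinates of the limit with $s\ge1$ positive. Next, by (6), choose $K$ so large that the coordinates with $s=0$ and $j\ne i$ are positive too. There are finitely many pairs $e$, so all off-diagonal entries are positive for large $\gamma$ and small $\lambda$.

For the row sums, (7) gives $q_e\mathbf 1\equiv x(1-u_e)$. Because $[u_e]_0=1$ and $xz^s=z^{s-1}-z^s$, the right side is itself a polynomial in $z$ of degree less than $r$. The congruence is therefore an identity of functions:

$$
(x\delta_i-q_e)\mathbf 1=xu_e. \tag{8}
$$

At $x=0$ it says that the row sums to zero. We have thus defined an MDP, and it is irreducible under every policy.

*Step 4: its values.* Fix $\pi$, and put $\tilde g=x\nu\tilde V$ and $\tilde h=J\tilde V$. The reduced chain is finite and irreducible, so these rational functions have no pole at zero. By (4) and (8), every pair $e$ used by $\pi$ satisfies

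$$
u_e\tilde g+(x\delta_i-q_e)\tilde h=\gamma_e.
$$

Insert (7) and multiply by $\bar u/u_e$. Since $\nu\tilde h=0$ and $\hat B_eJ=\hat B_e$, this gives

$$
(\bar u\tilde g-\gamma)+\hat B_e\,(KJW\tilde h)\equiv\hat d_e.
$$

As $\nu J=0$, the uniqueness in Step 1 yields

$$
\bar u\tilde g\equiv\gamma+\hat g,\qquad KJW\tilde h\equiv\hat h. \tag{9}
$$

*Step 5: the initial distributions.* Let $w=\sum_s[\bar u]_s$ and define

$$
\Lambda_{i,(j,s)}=\frac1w\Bigl(\frac{[\bar u]_s}{k}+\lambda K(JW)_{ij}\,\delta_{s0}\Bigr).
$$

The rows sum to one because $JW\mathbf 1=0$. Every $[\bar u]_s$ is positive, so all entries are positive if $\lambda$ is small enough. The value of $(j,s)$ is $z^s\tilde V_j$, and $JW\tilde V=JW\tilde h$. Hence (9) gives

$$
wx\sum_{j,s}\Lambda_{i,(j,s)}z^s\tilde V_j
=\bar u\tilde g+\lambda x\,(KJW\tilde h)_i
\equiv\gamma+\hat g+\lambda x\,\hat h_i.
$$

The right side is the class of $\gamma+\beta V_i^\pi(\beta)$. Now replace every reward rate $\tilde c$, including the zero ones, by $w\tilde c-\gamma$, and multiply all transition rates by $\lambda$. Then $\beta\Lambda V'^\pi=\beta V^\pi+o(\beta^{r-1})$, which is (1). □

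### 5.2 Arbitrary chain structure

**Theorem 3.** *Assume only $(M_r)$. For every sufficiently small $\lambda>0$ there is a reduction with $(r+1)k$ states such that, for every policy $\pi$ and every $i\in S_U$,*

$$
V_i'^\pi(\beta)=V_i^\pi(\psi(\beta))+o(\beta^{r-2}),\qquad\text{where}\quad
\psi(\beta)=\frac1r\sum_{s=1}^r\frac{\beta}{1+s\beta/\lambda}. \tag{10}
$$

**Remark.** Since $\psi(\beta)=\beta+O(\beta^2)$, the gains agree, and the further coefficients up to $v_{r-2}$ are recovered by substituting the inverse series of $\psi$. The function $\psi$ is the Laplace exponent of a compound Poisson process, so the substitution is the classical operation of subordination. The random clock makes all excursions variable enough to be described by a few phases.

*Proof.* We work in $\mathcal R_{r+1}$ with the elements $z_s=1/(1+sx)$, $0\le s\le r$. They form a basis by the Vandermonde determinant, and $[f]_s$ now denotes the coordinate at $z_s$. We have $\psi(\beta)=\lambda\chi(x)$, where $\chi=\sum_{s=1}^r(1-z_s)/(rs)$.

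*Step 1: the added states.* Choose a column vector $\kappa\in\mathbb R^k$ with nonzero entries such that $H_e(0)\kappa\ne0$ whenever $H_e(0)\ne0$. This excludes only finitely many hyperplanes. Let $\theta>0$ be a small constant, to be chosen after $\lambda$.

For $1\le s\le r$, the state $(j,s)$ moves to $j$ at rate $1/s$ and has reward rate $\theta^{-1}\kappa_j(-1)^s\binom rs$. Equation (4) becomes

$$
(x\delta_i-q_e)\tilde V=\tilde c_e+\theta^{-1}L(q_e\kappa),\qquad
Lf=\sum_{s=1}^r(-1)^s\binom rs s\,[f]_s\,z_s. \tag{11}
$$

Let $\bar L$ be $L$ followed by the quotient map onto $\mathcal R_{r+1}/\operatorname{span}(1,x^r)$. It is surjective, because the range of $L$ is spanned by $z_1,\dots,z_r$. Clearly $\bar L1=0$. Also $\bar L\chi=0$, since

$$
rL\chi=1-\sum_{s=0}^r(-1)^s\binom rs z_s
$$

and the last sum is $O(x^r)$: an $r$th finite difference annihilates $s^n$ for $n<r$.

*Step 2: a row with positive rates.* Fix $e=(i,a)$. For a small $\varepsilon>0$, let $F=F_0+F_1\beta+\cdots$ and $f$ be the Taylor polynomials of $(1-\varepsilon\beta)H_e$ and $(1-\varepsilon\beta)b_e$, of degrees $r$ and $r-1$ respectively.

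Let $E$ consist of $i$ and of those $j\ne i$ with $H_{ej}(0)<0$. The entries of $H_e$ outside $E$ vanish identically. By (3), the coefficient of $\beta$ in $H_{ej}$ is nonnegative, and it is at least 1 for $j=i$. So for small $\varepsilon$ we have $F_{1j}>0$ for all $j\in E$.

Define the rational function $u^\circ=(F_0\kappa+\beta F_1\kappa)/(F\kappa)$. If $F_0\ne0$, then $F_0\kappa\ne0$ and $u^\circ=1+O(\beta^2)$. If $F_0=0$, then $E=\{i\}$, $F_1\kappa\ne0$ and $u^\circ F=\beta F_1$. In both cases

$$
u^\circ(0)=1,\qquad u^\circ F=F_0+\beta F_1+O(\beta^2),\qquad u^\circ F\kappa=F_0\kappa+\beta F_1\kappa.
$$

Let a check mark denote the substitution of $\lambda\chi(x)$ for the argument, and put $p^\circ\equiv-\check u^\circ\check F$. Then $p^\circ\kappa\in\operatorname{span}(1,\chi)$, so $\bar L(p^\circ\kappa)=0$. Furthermore,

$$
[p_j^\circ]_0=-F_{0j}+O(\lambda),\qquad [p_j^\circ]_s=\frac{\lambda F_{1j}}{rs}+O(\lambda^2)\quad(s\ge1).
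$$

Fix $\lambda$ so small that, for every $e$, these coordinates are positive whenever $j\in E$ and $(j,s)\ne(i,0)$.

*Step 3: the rewards.* For $u\in\mathcal R_{r+1}$ put $p(u)\equiv\theta x\delta_i-u\check F$, and consider the condition

$$
L(p(u)\kappa)-\theta\lambda u\check f\in\operatorname{span}(1,x^r). \tag{12}
$$

This is a system of affine equations for $u$, with coefficients continuous in $\theta$. At $\theta=0$ it has the solution $\check u^\circ$, and its linear part $u\mapsto-\bar L(u\check F\kappa)$ is surjective. Indeed, $\check F\kappa$ vanishes to order at most one, so its multiples include $x\mathcal R_{r+1}$, which is a complement of the element $1\in\ker\bar L$. Consequently, for small $\theta>0$, (12) has a solution $u_e$, and it can be chosen to tend to $\check u^\circ$ as $\theta\to0$.

Fix one sufficiently small $\theta$ for all $e$, and set $q_e=p(u_e)/\theta$. Its off-diagonal coordinates are positive for $j\in E$ and zero for $j\notin E$. The sum of all its coordinates is $-u_e(0)F_0\mathbf 1/\theta=0$. So they form a generator row. By (12), we can choose $\tilde c_e$ such that the right side of (11) is $\theta^{-1}\lambda u_e\check f+O(x^r)$.

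*Step 4: the values.* The row on the left side of (11) is $\theta^{-1}u_e\check F+O(x^{r+1})$. Since $u_e(0)\ne0$ and $\tilde V=O(1/x)$, we get $\check F\tilde V=\lambda\check f+O(x^r)$. On the original time axis, with $V'^\pi$ restricted to $S_U$, this gives

$$
H_\pi(\psi(\beta))\,V'^\pi(\beta)=b_\pi(\psi(\beta))+o(\beta^{r-1}).
$$

Multiplying by $H_\pi(\psi(\beta))^{-1}$ and using (2) proves (10). □

### 5.3 Optimal policies and finite horizons

**Corollary 1.** *Consider the reduction of Theorem 2 or of Theorem 3, under the respective assumptions.*

*(a) For $-1\le n\le r-2$, the original and the reduced MDP have the same $n$-discount optimal policies.*

*(b) Suppose that $(M_r)$ holds for all $r$ and that all $H_e$ and $b_e$ extend analytically to $\beta=0$. Then, for all $r$ beyond a threshold that depends on the MDP, its Blackwell optimal policies are exactly the $(r-2)$-discount optimal policies of the reduction.*

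*(c) In Theorem 2 let $r\ge2$. For every policy, the expected rewards in $[0,t]$ of the original MDP started in $i\in S_U$ and of the reduction started from $\Lambda_i$ differ by $o(1)$ as $t\to\infty$.*

*Proof.* (a) For Theorem 3 this follows from (10), since $\psi$ is continuous and increasing and $\psi(\beta)/\beta\to1$. For Theorem 2, optimality in the reduction implies optimality in the original MDP by (1), as $\Lambda\ge0$.

Conversely, let $\pi$ be $n$-discount optimal in the original MDP. For each $\beta$, some policy $\sigma_\beta$ maximizes the value of the finite reduction in all states simultaneously [13]. There are finitely many policies, so

$$
0\le\Lambda(V'^{\sigma_\beta}-V'^\pi)=V^{\sigma_\beta}-V^\pi+o(\beta^{r-2})\le o(\beta^n).
$$

All entries of $\Lambda$ are positive, and therefore $V'^{\sigma_\beta}-V'^\pi=o(\beta^n)$.

(b) The finitely many differences $V_i^\pi-V_i^\sigma$ are meromorphic at zero. Take $r$ so large that each nonzero difference has a nonzero coefficient of index at most $r-2$. Then $(r-2)$-discount optimality and Blackwell optimality of $\pi$ both say that every nonzero $V_i^\pi-V_i^\sigma$ has a positive leading coefficient. Now apply (a).

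(c) We show that $D(t)=\mathrm E_i\int_0^t(c_{X(s)}-v_{-1})\,ds$ tends to $v_0$, where $v_{-1}$ and $v_0$ are the gain and the bias at $i$. The same argument applies to each state of the finite irreducible reduction, and then (1) gives the claim.

If $i$ is absorbing, there is nothing to prove. Otherwise let $\zeta$ be the first return time to $i$. Cut the cycle at its visits to $S_U$. The number of pieces has a geometric tail. Given the visited states, the pieces are independent and have finitely many possible laws. Hence $(M_2)$ implies $\mathrm E_i\int_0^\zeta(1+t)(1+|c_{X(t)}|)\,dt<\infty$.

The gain is the mean cycle reward divided by $\mathrm E_i\zeta$. So $D$ solves a renewal equation with forcing term $-\mathrm E_i\int_{t\wedge\zeta}^\zeta(c_{X(s)}-v_{-1})\,ds$. This term is continuous and dominated by a decreasing integrable function, and $\zeta$ has a density. By the key renewal theorem [3], $D(t)$ converges. Its limit is $v_0$, because $\beta\int_0^\infty e^{-\beta t}D(t)\,dt=V_i^\pi(\beta)-v_{-1}/\beta$. □

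## 6 Limits of the compression

Throughout this section $z=1/(1+\beta)$, and $N$ is the number of states of a reduction.

### 6.1 The minimal number of states

**Theorem 4.** *For all $k,r\ge1$ there is a finite MDP with $|S_U|=k$, irreducible under every policy, such that every reduction satisfying (1), or satisfying (10) for some $\lambda>0$, has at least $rk$ states.*

**Remark.** The example has $r(r+1)k^2$ decisions in one of its states. The proof does not use the signs of the rates, so allowing negative rates in the reduction would not lower the bound.

*Proof.* Take a state $o$ and states $(j,s)$ with $0\le j\le k$ and $0\le s<r$. All exit rates are 1. The process moves from $(j,s)$ to $(j,s-1)$ for $s\ge1$, and from $(j,0)$ to $o$. Only the states $(j,0)$ earn reward, at rates $c_j$. Here $c_0=0$ and $c_1=1$, while for $2\le j\le k$ a decision selects $c_j\in\{0,1\}$. These $k-1$ states and $o$ form $S_U$.

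The state $o$ has $m=r(r+1)k^2$ decisions. Decision $a$ leads to $(j,s)$ with probability $p_{ajs}$. Choose the $mrk$ numbers $p_{ajs}$ with $j\ge1$ in the interval $(0,1/(rk))$, algebraically independent over $\mathbb Q$. Put $p_{a0s}=1/r-\sum_{j\ge1}p_{ajs}>0$. Every policy is irreducible, and

$$
\beta V_o^\pi=\frac{\beta z^2}{1-\frac1r\sum_{s=0}^{r-1}z^{s+2}}\;\sum_{s=0}^{r-1}z^s\sum_{j=1}^kc_jp_{ajs}. \tag{13}
$$

The first factor is a power series in $\beta$ with rational coefficients and nonzero constant term.

A reduction has $m+2(k-1)+(N-k)$ generator rows. Each is described, together with its reward rate, by $N$ numbers. Let $\mathbb F$ be the field generated over $\mathbb Q$ by these numbers and by the row $\Lambda_o$, or by $\lambda$ in the case of (10). It has at most $N(m+N+k-1)$ generators.

By Cramer's rule, all Laurent coefficients of the reduced values lie in $\mathbb F$. In the case of (10), so do the coefficients of the inverse series of $\psi$. Hence the first $r$ coefficients of (13) lie in $\mathbb F$. Divide by the first factor and pass to the basis $1,z,\dots,z^{r-1}$ modulo $\beta^r$. Both operations are rational, so $\sum_jc_jp_{ajs}\in\mathbb F$ for all $a$, $s$ and $c_2,\dots,c_k$. Taking differences shows that every $p_{ajs}$ lies in $\mathbb F$.

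The transcendence degree of $\mathbb F$ is thus at least $mrk$, which gives $mrk\le N(m+N+k-1)$. If $N\le rk-1$, this implies $m\le N(N+k-1)<r(r+1)k^2$, a contradiction. □

### 6.2 The roles of the initial distribution and of irreducibility

We use the theorem of Aldous and Shepp [1]: for a phase type distribution with $n$ phases, the variance divided by the squared mean is at least $1/n$.

**Theorem 5.** *Let $\ell\ge2$ be an integer.*

*(a) There is a finite irreducible MDP with $k=2$ for which every reduction of order 3 with $\Lambda_i=\delta_i$ for all $i\in S_U$ has more than $\ell$ states.*

*(b) There is a finite MDP with $k=3$, having one recurrent class under every policy, for which every reduction of order 4 has more than $\ell$ states.*

*Proof.* Suppose that two policies of a finite MDP differ only in state $j$, and let $T_j$ be the hitting time of $j$. By the strong Markov property, their value vectors differ by $\Delta\Phi$. Here the scalar $\Delta$ is the difference at $j$, and $\Phi_y=\mathrm E_ye^{-\beta T_j}$.

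(a) Take a directed cycle of $\ell+1$ states with unit rates. Let $S_U=\{1,2\}$, where state 2 comes $\ell$ steps after state 1. The only reward is earned in state 2, where a decision selects the rate 0 or 1. The two policies differ in value by $z/(1-z^{\ell+1})$ at state 2, and by $z^\ell$ times this amount at state 1.

These differences are of order $1/\beta$, and the reduction reproduces them up to $o(\beta)$. Dividing, we find that $\Phi_1=z^\ell+o(\beta^2)$ in the reduction. So a phase type distribution with at most $N-1$ phases has mean $\ell$ and variance $\ell$. Hence $N-1\ge\ell$.

(b) Let $S_U=\{0,1,2\}$, where 0 is absorbing and earns nothing. The states 1 and 2 have exit rate 1 and three decisions. The decisions $\mathrm{stop}_0$ and $\mathrm{stop}_1$ lead to state 0 and have reward rates 0 and 1. The decision $\mathrm{go}$ earns nothing and leads to state 0 with probability $1/2$. Otherwise it leads to the other one of the states 1 and 2, through a line of $\ell-1$ states with unit rates and no reward. Under every policy the only recurrent state is 0.

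Let $\{i,j\}=\{1,2\}$, and switch the decision in $j$ from $\mathrm{stop}_0$ to $\mathrm{stop}_1$. The original value at $j$ changes by $z$. The value at $i$ changes by $z^{\ell+1}/2$ if $i$ uses $\mathrm{go}$, and it does not change if $i$ uses $\mathrm{stop}_0$. In a reduction of order 4, division therefore gives

$$
\frac{\Lambda_i\Phi}{\Lambda_j\Phi}=
\begin{cases}z^\ell/2+o(\beta^2)&\text{if }i\text{ uses go},\\ o(\beta^2)&\text{if }i\text{ uses stop}_0.\end{cases} \tag{14}
$$

Since $\Lambda_j\Phi\le1$, the second case shows that the reduction started from $\Lambda_i$ almost surely does not reach $j$ before $i$. The probability of this event does not depend on the policy. It follows that $\xi_i=\mathrm E_{\Lambda_i}e^{-\beta T_i}$ does not depend on the policy either. The same holds with $i$ and $j$ exchanged.

Let $\phi_i=\mathrm E_ie^{-\beta T_j}$ in the reduction, with $i$ using $\mathrm{go}$. The first case of (14) now reads $\xi_i\phi_i/\xi_j=z^\ell/2+o(\beta^2)$. Multiplying these relations for $i=1$ and $i=2$ gives

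$$
\phi_1\phi_2=z^{2\ell}/4+o(\beta^2).
$$

Conditioned on being finite, each of the two passage times is phase type with at most $N-1$ phases, by Doob's $h$-transform. Their independent sum has at most $2N-2$ phases, mean $2\ell$ and variance $2\ell$. Hence $2N-2\ge2\ell$. □

## 7 Compression of MDPs with QBD structure

When $S_D$ is infinite, the coefficients in (3) must be computed from its structure. Let $S_D$ consist of finite levels $1,2,\dots$ of equal size, with backward, local and forward blocks $A_-$, $A_0$ and $A_+$. Suppose that transitions between $S_U$ and $S_D$ involve only level 1. They are given by the rows $\bar A_e$ into level 1 and by a block $\bar A_-$ out of it, with $\bar A_-\mathbf 1=A_-\mathbf 1$.

Let $G(\beta)$ be the minimal nonnegative solution of $\beta G=A_-+A_0G+A_+G^2$. Put $U=(\beta I-A_0-A_+G)^{-1}$ and $R=A_+U$.

**Theorem 6.** *Suppose that $T$ has finite mean from every state of level 1, and that the reward vector $c^{(n)}$ of level $n$ is a polynomial in $n$. Then $(M_r)$ holds for all $r$, and*

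$$
H_e=\beta\delta_i-Q_{eU}-\bar A_eU\bar A_-,\qquad
b_e=c_e+\bar A_eU\sum_{n\ge1}R^{n-1}c^{(n)} \tag{15}
$$

*are analytic at zero. The coefficients of $G(\beta)=\sum_nG_n\beta^n$ are obtained from $G_0=G(0)$ by the nonsingular linear equations*

$$
(A_0+A_+G_0)G_n+A_+G_nG_0=G_{n-1}-A_+\sum_{l=1}^{n-1}G_lG_{n-l},\qquad n\ge1. \tag{16}
$$

*Proof.* By the matrix geometric formula for a QBD killed at rate $\beta$ [10], the block of $Z(\beta)$ from level 1 to level $n$ is $UR^{n-1}$. This gives (15). Since $\sum_nU(0)R(0)^{n-1}\mathbf 1$ is finite, $R(0)$ has spectral radius below 1, and so does $U(0)A_+$. The matrix $G_0$ is stochastic.

The operator on the left side of (16) is $X\mapsto-U(0)^{-1}(X-U(0)A_+XG_0)$, and it is therefore invertible. As $G$ is right continuous at zero, the implicit function theorem shows that it is analytic there. Comparing coefficients gives (16). The functions $U$ and $R$ are then analytic at zero as well. The series in (15) converges uniformly near zero, so $H_e$ and $b_e$ are analytic.

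A Laplace transform of a nonnegative measure that is analytic at zero has finite moments of all orders. Applying this to a polynomial reward that dominates $1+|c|$ proves $(M_r)$. □

Thus Theorem 3 and Corollary 1(a), (b) apply to all such models. Theorem 2 applies whenever the decision states communicate under every policy.

## 8 Conclusions

For MDPs with finite decision sets and $k$ decision states that communicate under every policy, each further Laurent coefficient costs exactly $k$ further states in the worst case, as long as the corresponding moment condition holds. The size of the decision independent subset plays no role. For general chain structures no such bound holds at all orders, but a change of the discount rate restores it. In that setting the worst case minimum lies between $rk$ and $(r+1)k$, and we have not determined it exactly. The constructions are exact but use constants that may be large, and we make no claim about their numerical conditioning.
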